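\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Analysis of Adaptive Dropout\\ for Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout regularizes a matrix factorization by switching off columns of the factors at random. Cavazza, Lane, Haeffele, Murino and Vidal showed that, when the dropout rate is suitably adapted to the number of columns, the convex envelope of the induced regularizer is a multiple of the squared nuclear norm. Existing proofs either pass through Fenchel conjugates or construct a factorization whose columns have equal norms. This work gives a proof of a few lines that does neither. The adaptive rate turns the penalty into an average over rank-one matrices, so Jensen's inequality gives the lower bound. A second use of Jensen's inequality, involving only factorizations with a single column, shows that no convex lower bound is larger.
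\end{abstract}

\section{Introduction}

Dropout \cite{Srivastava} trains a model while keeping each of its units only with some probability $\theta$. In simple models, averaging over this noise leaves the original loss plus a penalty, and the effect of dropout can be studied through that penalty \cite{Srivastava,Wager}.

Cavazza et al.\ \cite{Cavazza17} carried out such a study for the approximation of a matrix $\X$ by a product $\bU\bV^\top$, where the units are the $d$ columns of the factors. They found that for fixed $\theta$ the penalty can be driven to zero by adding columns, and they removed this defect by letting $\theta$ depend on $d$. Their main theorem \cite[Proposition 5]{Cavazza17} identifies the convex envelope of the resulting regularizer with a multiple of the squared nuclear norm, which links dropout to low-rank approximation. The purpose of this work is to give a simpler proof of that theorem.

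\myparagraph{Paper contributions} The propositions below are known, and the contribution lies in the proofs.
\begin{enumerate}
\item We prove the convex envelope theorem for all matrix sizes and all values of the dropout parameter. The proof uses only the singular value decomposition (SVD), the fact that the nuclear norm is a norm, and Jensen's inequality for finite sums.
\item Separately, we give an explicit optimal factorization. The theorem does not need it, but it shows that the regularizer equals its envelope, and so also yields the quasi-norm property \cite[Proposition 4]{Cavazza17} with constant $1$ in place of $\sqrt2$.
\end{enumerate}

\myparagraph{Paper outline} Section \ref{sec:rw} describes the earlier proofs. Sections \ref{sec:criterion} and \ref{sec:nuclear} recall the dropout penalty and the nuclear norm. Section \ref{sec:adaptive} contains the theorem and its complete proof, and Section \ref{sec:end} concludes.

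\section{Related Work}\label{sec:rw}

Cavazza et al.\ \cite{Cavazza17} prove the theorem by duality (see also \cite{Cavazza18}). They compute the Fenchel conjugate of the regularizer by maximizing in turn over the weights, the directions and the number of the columns. They then conjugate again, using the duality between the spectral and nuclear norms. Mianjy and Arora \cite{Mianjy19} treat deep linear networks. They obtain the lower bound from the triangle and Cauchy--Schwarz inequalities, and the matching upper bound by conjugating twice. Pal et al.\ \cite{Pal} also use the double conjugate, in an extension to blocks of columns.

Mianjy, Arora and Vidal \cite{Mianjy18} avoid duality, and theirs is the closest earlier argument. They prove the lower bound by Cauchy--Schwarz and show that it is attained by rotating the factors until all columns have the same norm \cite[Theorems 2.2 and 3.3]{Mianjy18}. The rotation is built recursively, with an eigendecomposition at each step, or from a Hadamard matrix when $d$ is a power of two. This determines the regularizer for every fixed $d$ at least the rank, a finer statement than the theorem of \cite{Cavazza17} and one that we do not reprove.

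Our lower bound is that of \cite{Mianjy18,Mianjy19}, written as a single use of convexity. The simplification is in the other half of the proof, where conjugation and equalization are both replaced by the case $d=1$. This step rests on the classical description of the nuclear norm ball as the convex hull of rank-one matrices; see, e.g., \cite{Chandrasekaran}. It is the primal counterpart of the fact that the conjugates in \cite{Cavazza17,Mianjy19} are evaluated using a single pair of singular vectors. In a similar spirit, Hiriart-Urruty and Le \cite{HUL} derive the convex envelope of the rank from a description of convex hulls. Finally, our explicit factorization is a variant of the Hadamard construction, and it uses the sign averaging familiar from Hutchinson's trace estimator \cite{Hutchinson}.

\section{Dropout Criterion and Its Penalty}\label{sec:criterion}

Let $\X\in\R^{m\times n}$, and let $\bU\in\R^{m\times d}$ and $\bV\in\R^{n\times d}$ have columns $\bu_k$ and $\bv_k$. Let $\br=[r_1,\dots,r_d]$ have independent Bernoulli$(\theta)$ entries, with $0<\theta<1$. The following identity of \cite{Cavazza17} explains where the penalty comes from.\footnote{For completeness, Propositions \ref{prop:criterion}, \ref{prop:norm} and \ref{prop:exact} are proved in the Supplementary Material. Of these, the proof of the main theorem uses only the textbook Proposition \ref{prop:norm}.}

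\begin{prop}\label{prop:criterion}
With $\Omega(\bU,\bV)=\sum_{k=1}^d\|\bu_k\|_2^2\|\bv_k\|_2^2$,
\begin{equation}\label{eq:criterion}
\E_{\br}\Big\|\X-\frac1\theta\bU\diag(\br)\bV^\top\Big\|_F^2
=\|\X-\bU\bV^\top\|_F^2+\frac{1-\theta}{\theta}\,\Omega(\bU,\bV).
\end{equation}
\end{prop}

\section{Connections with the Nuclear Norm}\label{sec:nuclear}

Write the SVD of a matrix $\Y\in\R^{m\times n}$ of rank $p$ as
\begin{equation}\label{eq:svd}
\Y=\sum_{i=1}^p\sigma_i\,\ba_i\bb_i^\top,
\end{equation}
where $\sigma_i>0$ and each of the families $(\ba_i)$ and $(\bb_i)$ is orthonormal. The nuclear norm of $\Y$ is $\|\Y\|_\star=\sum_i\sigma_i$.

\begin{prop}\label{prop:norm}
The function $\|\cdot\|_\star$ is a norm, so its square is convex and continuous. Moreover, $\|\bu\bv^\top\|_\star=\|\bu\|_2\|\bv\|_2$.
\end{prop}

It helps to regard a factorization as an average of rank-one matrices. Setting $\Z_k=d\,\bu_k\bv_k^\top$, we have
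\begin{equation}\label{eq:average}
\bU\bV^\top=\frac1d\sum_{k=1}^d\Z_k
\qquad\text{and}\qquad
d\,\Omega(\bU,\bV)=\frac1d\sum_{k=1}^d\|\Z_k\|_\star^2 .
\end{equation}
The factor $d$ in front of $\Omega$ is exactly what the adaptive dropout rate supplies.

\section{Convex Envelope with Adaptive Dropout Rate}\label{sec:adaptive}

Fix $0<\bar\theta<1$ and put $c=(1-\bar\theta)/\bar\theta$. The adaptive rule of \cite{Cavazza17} is $\theta(d)=\bar\theta/(d-(d-1)\bar\theta)$, for which the weight $(1-\theta(d))/\theta(d)$ in \eqref{eq:criterion} equals $cd$. The regularizer induced on the product of the factors is therefore
\begin{equation}\label{eq:def}
\|\Y\|_\vartriangle^2=c\,F(\Y),\qquad
F(\Y)=\inf\big\{\,d\,\Omega(\bU,\bV)\;:\;\bU\bV^\top=\Y\,\big\},
\end{equation}
where the infimum runs over all $d\ge1$, $\bU\in\R^{m\times d}$ and $\bV\in\R^{n\times d}$. The further constraint $d\ge\rank(\Y)$ in \cite{Cavazza17} holds automatically. The convex envelope of a function is its largest closed convex minorant. We can now state and prove the main theorem.

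\begin{prop}[{\cite[Proposition 5]{Cavazza17}}]\label{prop:main}
On $\R^{m\times n}$, the function $\frac12\|\Y\|_\vartriangle^2$ has convex envelope $\frac{1-\bar\theta}{2\bar\theta}\|\Y\|_\star^2$.
\end{prop}

\begin{proof}
Dividing by $c/2$, we must show that the envelope of $F$ is the continuous convex function $\|\cdot\|_\star^2$. Jensen's inequality applied to \eqref{eq:average} gives $\|\bU\bV^\top\|_\star^2\le d\,\Omega(\bU,\bV)$. Hence $\|\cdot\|_\star^2\le F$.

Conversely, let $g\le F$ be convex. Taking $d=1$ in \eqref{eq:def} gives $g(\bu\bv^\top)\le\|\bu\|_2^2\|\bv\|_2^2$ for all $\bu,\bv$, and in particular $g(\mathbf 0)\le0$. For $\Y\ne\mathbf 0$, put $s=\|\Y\|_\star$. The weights $\sigma_i/s$ from \eqref{eq:svd} sum to one, so Jensen's inequality gives
\[
g(\Y)=g\Big(\sum_{i=1}^p\frac{\sigma_i}{s}\,(s\ba_i)\bb_i^\top\Big)
\le\sum_{i=1}^p\frac{\sigma_i}{s}\,g\big((s\ba_i)\bb_i^\top\big)
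\le s^2=\|\Y\|_\star^2 .\qedhere
\]
\end{proof}

The proof does not ask whether the infimum in \eqref{eq:def} is attained. In \cite{Cavazza17} it is written as a minimum in the definition of $\|\cdot\|_\vartriangle$ and as an infimum in the proof of the theorem. The two readings agree, as the next result shows. Its conclusion $F=\|\cdot\|_\star^2$ is due to \cite{Mianjy18}.

\begin{prop}\label{prop:exact}
For $\Y$ as in \eqref{eq:svd}, the infimum in \eqref{eq:def} is attained by the $d=2^p$ pairs of columns
\begin{equation}\label{eq:signs}
\bu_\varepsilon=\sum_{i=1}^p\varepsilon_i\sqrt{\sigma_i/d}\;\ba_i,\qquad
\bv_\varepsilon=\sum_{i=1}^p\varepsilon_i\sqrt{\sigma_i/d}\;\bb_i,\qquad
\varepsilon\in\{-1,1\}^p.
\end{equation}
Moreover, $\|\Y\|_\vartriangle=\sqrt c\,\|\Y\|_\star$. In particular, $\|\cdot\|_\vartriangle$ is a norm.
\end{prop}

\begin{remark}
The proof of Proposition \ref{prop:main} needs less than a proof by equalization does. To see this, replace $\|\cdot\|_2$ by $\|\cdot\|_1$ in $\Omega$, and $\|\Y\|_\star$ by $\|\Y\|_1=\sum_{ij}|Y_{ij}|$. The same proof shows that the envelope of $F$ is $\|\cdot\|_1^2$, with the expansion of $\Y$ into signed matrix units in place of the SVD. Yet no factorization of $\Y=\diag(1,\sqrt2)$ attains the value $\|\Y\|_1^2$. Such a factorization would give equality throughout
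\[
\|\Y\|_1\le\frac1d\sum_k\|\Z_k\|_1\le\Big(\frac1d\sum_k\|\Z_k\|_1^2\Big)^{1/2}.
\]
The first equality makes every $\Z_k$ diagonal and nonnegative, and the second gives every $\Z_k$ the norm $\|\Y\|_1$. Having rank one, each $\Z_k$ would have a single nonzero entry, equal to $\|\Y\|_1$. Then $Y_{22}/Y_{11}=\sqrt2$ would be rational.
\end{remark}

\section{Conclusions}\label{sec:end}

We have derived the convex envelope of the adaptive dropout regularizer from two uses of Jensen's inequality. A factorization writes its product as an average of matrices of rank at most one, which gives the lower bound. The SVD writes a nonzero matrix as a convex combination of rank-one matrices with the same nuclear norm, which shows that no convex lower bound is larger. Neither Fenchel duality nor an optimal factorization is needed.

\appendix
\section*{Supplementary Material}

\subsection*{Proofs from Section \ref{sec:criterion}: Dropout Criterion and Its Penalty}

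\begin{proof}[Proof of Proposition \ref{prop:criterion}]
The variables $\xi_k=r_k/\theta-1$ are independent, with mean $0$ and variance $(1-\theta)/\theta$, and
\[
\X-\frac1\theta\bU\diag(\br)\bV^\top=(\X-\bU\bV^\top)-\sum_{k=1}^d\xi_k\,\bu_k\bv_k^\top .
\]
Expand the squared Frobenius norm and take expectations. All cross terms vanish, and $\|\bu_k\bv_k^\top\|_F^2=\|\bu_k\|_2^2\|\bv_k\|_2^2$.
\end{proof}

\subsection*{Proofs from Section \ref{sec:nuclear}: Connections with the Nuclear Norm}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
Definiteness, homogeneity and the formula for $\|\bu\bv^\top\|_\star$ are read off from the SVD. If $\Y$ has the SVD \eqref{eq:svd} and also equals $\sum_k\bu_k\bv_k^\top$, then the Cauchy--Schwarz and Bessel inequalities give
\[
\|\Y\|_\star=\sum_i\ba_i^\top\Y\bb_i
=\sum_k\sum_i(\ba_i^\top\bu_k)(\bb_i^\top\bv_k)
\le\sum_k\|\bu_k\|_2\|\bv_k\|_2 .
\]
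Applying this to a sum of two matrices, each expanded by its own SVD, gives the triangle inequality. Finally, a norm is convex, continuous and nonnegative, and $t\mapsto t^2$ is convex and increasing on $[0,\infty)$. Hence $\|\cdot\|_\star^2$ is convex and continuous.
\end{proof}

\subsection*{Proofs from Section \ref{sec:adaptive}: Convex Envelope with Adaptive Dropout Rate}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
If $\Y=\mathbf 0$, then \eqref{eq:signs} is a single pair of zero columns and the claim is clear. Otherwise, the sum $\sum_\varepsilon\varepsilon_i\varepsilon_j$ equals $d$ if $i=j$ and $0$ if $i\ne j$, so
\[
\sum_\varepsilon\bu_\varepsilon\bv_\varepsilon^\top=\sum_{i=1}^p\sigma_i\,\ba_i\bb_i^\top=\Y .
\]
By orthonormality, $\|\bu_\varepsilon\|_2^2=\|\bv_\varepsilon\|_2^2=\|\Y\|_\star/d$ for every $\varepsilon$. Thus $d\,\Omega(\bU,\bV)=\|\Y\|_\star^2$, which meets the lower bound $\|\Y\|_\star^2\le F(\Y)$ from the proof of Proposition \ref{prop:main}.
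\end{proof}

\end{document}
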